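# Loss and Recovery of Quadratic Newton Convergence for the Regularized q–Laplacian (q > 2) on Nonconvex Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Newton's method for the strictly convex functional $\int_\Omega \frac1q(1+|\nabla u|^2)^{q/2}-gu\,dx$. Here $q>2$, $\Omega$ is any nonconvex polygon, the boundary values are zero, and $g\ge0$ is smooth and nontrivial. All linear subproblems are solved exactly.

First, we show that in $W_0^{1,q}$ the method either breaks down or converges *at best linearly*, for all damping factors in $(0,1]$. This holds for the initial guess zero and for a dense set of smooth initial guesses. With linear finite elements on a quasi-uniform mesh of small size $h$, the undamped and the Armijo-damped iterations from zero need at least $c\log(1/h)$ steps to reach the discretization error. The proof reads the Newton equation *backwards*, as an elliptic equation for the old iterate.

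Second, we recover *quadratic* convergence in function space by applying the correction to $u^{q-1}$ instead of $u$ near the reentrant corners. Combined with continuation in $q$, this method reaches accuracy $\varepsilon$ with $\log_2\log(1/\varepsilon)+O(1)$ linear boundary value problems. It requires no knowledge of the singular functions.

## 1 Introduction

Newton's method for a nonlinear elliptic PDE is commonly viewed as an iteration in function space, which finite element computations approximate. If that iteration converges quadratically, accuracy $\varepsilon$ should cost about $\log\log(1/\varepsilon)$ linear problems on any sufficiently fine mesh. This view underlies the *mesh independence principle* [1, 8, 21]. It also underlies the Newton multilevel methods of Deuflhard and Weiser [9], who compare a quadratic and a linear convergence mode by their information gain per unit work. Up to normalization, their test problem is

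$$f(u)=\int_\Omega \frac1q\big(1+|\nabla u|^2\big)^{q/2}-gu\;dx=\min . \tag{1.1}$$

Proofs of mesh independent quadratic convergence follow two lines. a) One assumes a Lipschitz condition on the derivative in an energy norm, as in [9] and in the recent adaptive theory of Bringmann, Brunner and Praetorius [6]. This suits semilinear equations, but fails for nonlinearities in the gradient. b) One works with bounded gradients (compare Rannacher [19]), which excludes singular solutions. For problems outside both settings, there are convergence results for sufficiently damped iterations when the second derivative of the integrand is bounded [14]. There are also quadratic rates with mesh dependent constants, see De Diego et al. [7] for $q<2$. Growth of iteration counts under refinement has been analyzed for *nonsmooth* active set methods by Papadopoulos and Hintermüller [18].

These results do not say whether Newton's method converges quadratically for a smooth quasilinear equation with a corner singularity. Yet this is the situation for which adaptive methods are built. The present paper answers the question for (1.1) with $q>2$ on nonconvex polygons, with zero boundary values and smooth $g\ge0$, $g\not\equiv0$.

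In Section 2, we prove that a Newton iterate inherits the corner regularity of its *successor*, almost up to the regularity of the solution. The estimate is uniform in the damping factor and in the mesh. Its tools come from nonlinear Calderón–Zygmund theory [15] and $q$–harmonic approximation [10]. Their use on the reversed Newton step appears to be new.

In Section 3, we deduce that superlinear convergence would force all iterates to be almost as regular as the solution. The first iterate from zero, however, solves a Poisson problem and is *more* singular than the solution. This gives the lower bounds, both in function space and on a fixed mesh. So for (1.1) the quadratic convergence itself fails, and not only the Lipschitz hypothesis of [9].

In Section 4, we keep the Newton correction and change only the pointwise update. Nonlinear transformations before linearization are a known device, see [5, 7]. The one used here converges quadratically in a metric which compares *shapes* on dyadic annuli, and in which functions with different singular exponents can be close. The proof uses Campanato's iteration [11] and compactness in the manner of Avellaneda and Lin [3]. For $2<q<3$ and suitable initial guesses, it also shows that the ordinary Newton method converges exactly linearly.

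## 2 A backward regularity theorem for Newton's method

### 2.1 The model problem at a reentrant corner

Throughout, $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz polygon, and $g\in C^\infty(\overline\Omega)$, $g\ge0$, $g\not\equiv0$. We fix a smooth field $G_0$ with $-\operatorname{div}G_0=g$. The largest interior angle $\omega$ lies in $(\pi,2\pi)$ and is located at the origin. Let $K$ be the corresponding infinite sector, $\mathbf e$ the unit vector on its bisector, and $K_r=K\cap B_r$. The substitution $u(Rx)/R$ changes only $\Omega$ and $g$, so we may assume $\Omega\cap B_4=K_4$.

To keep the notation light, Lemma 2.1 and Section 4 are written for a single reentrant corner. Their constructions are local and are simply repeated at any further one.

Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $W(\xi)=\langle\xi\rangle^q/q$ and $\theta=(q-2)/(q-1)$. Then

$$\langle\xi\rangle^{q-2}I\le W''(\xi)\le(q-1)\langle\xi\rangle^{q-2}I,\qquad W'(\xi)=\frac{W''(\xi)\xi}{q-1}+Q(\xi),\quad Q(\xi):=\theta\langle\xi\rangle^{q-4}\xi . \tag{2.1}$$

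The minimizer of (1.1) in $X=W_0^{1,q}(\Omega)$ is denoted by $u_q$ or $u^*$. It is continuous on $\overline\Omega$ and smooth except at the vertices. In particular, $-\Delta u_2=g$.

Up to a factor, there is exactly one positive $q$–harmonic function in $K$ which vanishes on $\partial K$, see [2] and [16, Lemma 3.1, Theorem 7.1]. We call it $U_q$ and normalize it by $U_q(\mathbf e/2)=1$. It is known explicitly and depends continuously on $q$. Its gradient does not vanish on $\overline K\setminus\{0\}$. It is homogeneous of degree $\lambda_q$, the root in $(\theta,1)$ of

$$\frac{1-\lambda}{\sqrt{\lambda(\lambda-\theta)}}=\frac\omega\pi-1 .$$

Hence $\lambda_q$ is continuous in $(q,\omega)$, strictly decreasing in $\omega$ and *strictly increasing in $q$*. Moreover,

$$\lambda_2=\pi/\omega,\qquad 1-1/q<\lambda_q<1 . \tag{2.2}$$

On an L-shaped domain, for example, $\lambda_2=2/3$ and $\lambda_4=(11-\sqrt{13})/9\approx0.82$.

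For $j\ge1$ we define reference points, *profiles* and slopes by

$$x_j=2^{-j-1}\mathbf e,\qquad P_ju(x)=\frac{u(2^{-j}x)}{u(x_j)},\qquad s_j=2^ju_q(x_j).$$

Asymptotics of the following kind go back to Tolksdorf [20]. We need them uniformly in $q$.

**Lemma 2.1** *Let $\bar q>2$, let $2\le q\le\bar q$, and let $\alpha>0$ be sufficiently small.*

*I. For each $0<r<1$, the map $q\mapsto u_q$ is continuous into $C^{1,\alpha}(\overline{\Omega\setminus K_r})$, and $u_q\ge c(r)\operatorname{dist}(\cdot,\partial K)$ on $K_2\setminus K_r$.*

*II. As $j\to\infty$, $P_ju_q\to U_q$ in $C^{1,\alpha}_{\rm loc}(\overline K\setminus\{0\})$ and $s_{j+1}/s_j\to2^{1-\lambda_q}$, uniformly in $q$. There is $\nu>0$ such that*

$$c\,2^{\nu(i-j)}\le s_i/s_j\le C\,2^{(i-j)/q}\qquad(i\ge j). \tag{2.3}$$

*III. For every $\lambda<\lambda_q$ we have $|\nabla u_q|+r|D^2u_q|\le C_\lambda r^{\lambda-1}$, where $r$ is the distance to the nearest vertex.*

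**Proof.** In nondivergence form the equation reads $-\mathbf a:D^2u_q=g\langle\nabla u_q\rangle^{2-q}$, with $I\le\mathbf a\le(\bar q-1)I$. For functions with $|\mathbf a:D^2w|\le N$ we use the following standard facts. Their constants depend only on ellipticity and geometry.

- Harnack's inequality, Hopf's lemma and the boundary Hölder estimate [12, Chapters 3, 9].
- The Carleson estimate $\sup_{K_r}w\le C(w(r\mathbf e)+Nr^2)$ for $w\ge0$ in $K_{2r}$ vanishing on the sides [4].
- The planar estimate $\|w\|_{C^{1,\alpha_0}}\le C(\sup|w|+N)$, locally and up to flat boundary pieces where $w=0$, see [17] and [12, Chapter 12].

At a vertex with bisector $\mathbf e$, taken as origin, let $w_\pm=r^{\mp\varepsilon}(x\cdot\mathbf e\pm\kappa r)$ with $0<\varepsilon\ll\kappa\ll1$. Since $\mathbf a:D^2r\ge1/r$,

$$\pm\,\mathbf a:D^2w_\pm\ge\tfrac\kappa2\,r^{\mp\varepsilon-1}.$$

The maximum principle bounds $u_q$ uniformly. At a convex vertex, comparison with $w_-$ gives $0\le u_q\le Cr^{1+\varepsilon}$. The scaled planar estimate then bounds $u_q$ in $C^{1,2\alpha}(\overline{\Omega\setminus K_r})$. If $q_n\to q$, every limit of $u_{q_n}$ solves the equation for $q$ with continuous zero boundary values. By comparison it equals $u_q$. Together with Hopf's lemma, this proves I.

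At the reentrant corner $w_+$ is negative on the sides. Hence $u_q\ge cw_+$ in $K_1$, and $s_j\ge c2^{\varepsilon j}$. The profile $w=P_ju_q$ satisfies

$$-\operatorname{div}\big((s_j^{-2}+|\nabla w|^2)^{(q-2)/2}\nabla w\big)=2^{-j}s_j^{1-q}g(2^{-j}\cdot),\qquad w(\mathbf e/2)=1,$$

and its nondivergence equation holds with $N=C2^{-j}/s_j$. By the facts above, the profiles are precompact in $C_{\rm loc}(\overline K)$ and in $C^{1,\alpha}_{\rm loc}(\overline K\setminus\{0\})$. If $j_n\to\infty$ and $q_n\to q$, every limit is positive and $q$–harmonic and vanishes on $\partial K$. So it equals $U_q$. With (2.2), this proves II.

By I and II, the coefficients $\mathbf a$ are uniformly Hölder continuous on the rescaled dyadic annuli around every vertex. Schauder's estimate gives III. ∎

### 2.2 The backward estimate

Let $q>2$. Let $V$ be either a space $V_h\subset X$ of linear finite elements on a shape regular mesh of maximal diameter $h$, or $X$ itself. In the latter case we set $h=0$. The minimizer of $f$ in $V$ is $u_V^*$.

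For $u\in V$ put $A=W''(\nabla u)$, with *local energy norm* $\|w\|_A^2=\int_\Omega A\nabla w\cdot\nabla w$. The Newton correction $d$ is the unique solution of

$$\int_\Omega\big(W'(\nabla u)+A\nabla d\big)\cdot\nabla\phi=\int_\Omega g\phi\qquad\text{for all }\phi\in V \tag{2.4}$$

in the completion of $V$ under $\|\cdot\|_A$. Fix $\bar t$ with $1\le\bar t<q-1$. A *Newton sequence in $V$* is a sequence $u^k\in V$ with

$$u^{k+1}=u^k+t_kd^k,\qquad 0<t_k\le\bar t .$$

The factors $t_k$ may be chosen in any way. If an iterate leaves $X$, its energy is infinite, and we say that the method *breaks down*.

Fix $\sigma$ with $1-\lambda_q<\sigma<2/q$. We measure regularity at the corner, down to the scale $\ell$, by

$$E(u,r)=\Big(r^{-2}\int_{K_r}\langle\nabla u\rangle^q\Big)^{1/q},\qquad M_\ell(u)=\|\langle\nabla u\rangle\|_{L^q(\Omega)}+\sup_{\ell\le r\le1}r^\sigma E(u,r).$$

**Theorem 2.2** *There are $\Lambda>1$ and $\eta>0$, depending only on $\Omega,g,q,\sigma,\bar t$ and the shape regularity, with the following property. If $0<\ell\le1$ and $h\le\eta\ell$, then every Newton sequence in $V$ satisfies*

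$$M_\ell(u^k)\le\Lambda\,M_\ell(u^{k+1}). \tag{2.5}$$

*Moreover, $M_\ell(u_V^*)\le\Lambda$.*

**Proof.** Write $u=u^k$, $z=u^{k+1}$ and $t=t_k$. Multiplication of (2.4) by $t$ gives

$$\int\big(A\nabla u-tW'(\nabla u)\big)\cdot\nabla\phi=\int\big(A\nabla z-tG_0\big)\cdot\nabla\phi .$$

Let $S(\xi)=|\xi|^{q-2}\xi$. By (2.1), the field on the left equals $(q-1-t)S(\nabla u)+O(\langle\nabla u\rangle^{q-2})$. Since $t\le\bar t<q-1$, we obtain

$$\int S(\nabla u)\cdot\nabla\phi=\int G\cdot\nabla\phi\quad(\phi\in V),\qquad|G|\le C_0\langle\nabla u\rangle^{q-2}\langle\nabla z\rangle . \tag{2.6}$$

The pair $u=u_V^*$, $z=0$ also satisfies (2.6). So it suffices to derive $M_\ell(u)\le CM_\ell(z)$ from (2.6). Testing with $\phi=u$ and using Hölder's inequality yields

$$\|\langle\nabla u\rangle\|_q\le C\|\langle\nabla z\rangle\|_q . \tag{2.7}$$

*Decay of $q$–harmonic functions.* Let $w$ be $q$–harmonic in $K_1$ and zero on the sides, with $\|\nabla w\|_q\le1$. Then $|w|\le C$, because $q>2$. Choose a slightly wider sector whose exponent $\lambda'$ still exceeds $1-\sigma$. Comparison with its homogeneous solution gives $|w(x)|\le C|x|^{\lambda'}$. By Caccioppoli's inequality we can therefore fix $\tau<1/2$, independent of $w$, such that

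$$\Big(\tau^{-2}\int_{K_\tau}|\nabla w|^q\Big)^{1/q}\le C\tau^{\lambda'-1}\le\tfrac14\tau^{-\sigma}. \tag{2.8}$$

*Decay over one scale.* We claim that there is $\eta>0$ such that, for $r\le1$ and $h\le\eta r$,

$$E(z,r)\le\eta E(u,r)\quad\Longrightarrow\quad E(u,\tau r)\le\tfrac12\tau^{-\sigma}E(u,r). \tag{2.9}$$

Otherwise there are counterexamples $u_n,z_n,r_n$ with $\eta_n\to0$. Since $E(z_n,r_n)\ge c$, we have $E_n:=E(u_n,r_n)\to\infty$. The functions

$$w_n(x)=\frac{u_n(r_nx)}{r_nE_n}$$

satisfy $\|\nabla w_n\|_{L^q(K_1)}\le1$. They solve the equation in (2.6) on rescaled meshes of size at most $\eta_n$. By Hölder's inequality, the right hand sides obey $\|G_n\|_{L^{q'}(K_1)}\le C_0\eta_n$. Along a subsequence, $w_n\to w$ weakly in $W^{1,q}(K_1)$ and uniformly, and $S(\nabla w_n)\rightharpoonup\overline S$ in $L^{q'}$.

Testing with nodal interpolants of functions in $C_c^\infty(K_1)$ gives $\operatorname{div}\overline S=0$. Next let $0\le\chi\in C_c^\infty(B_1)$. On each triangle $|D^2(\chi w_n)|\le C(|w_n|+|\nabla w_n|)$, so the interpolant of $\chi w_n$ differs from $\chi w_n$ by $O(\eta_n)$ in $W^{1,q}$. For $V=X$ no interpolation is needed. In both cases $\int S(\nabla w_n)\cdot\nabla(\chi w_n)\to0$, and therefore

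$$\int\chi\,S(\nabla w_n)\cdot\nabla w_n\;\to\;-\int w\,\overline S\cdot\nabla\chi=\int\chi\,\overline S\cdot\nabla w .$$

It follows that

$$c\int\chi|\nabla w_n-\nabla w|^q\le\int\chi\big(S(\nabla w_n)-S(\nabla w)\big)\cdot(\nabla w_n-\nabla w)\to0 .$$

Thus $w$ is $q$–harmonic, and $E(u_n,\tau r_n)/E_n$ converges to the left hand side of (2.8). This contradiction proves (2.9).

*Conclusion.* If the premise of (2.9) fails, then $E(u,\tau r)\le\tau^{-2/q}\eta^{-1}E(z,r)$. So in all cases

$$E(u,\tau r)\le\tfrac12\tau^{-\sigma}E(u,r)+CE(z,r)\qquad(\ell\le r\le1).$$

We multiply by $(\tau r)^\sigma$, and use (2.7) for the radii in $[\tau,1]$. This gives $M_\ell(u)\le\frac12M_\ell(u)+CM_\ell(z)$. Since $M_\ell(u)$ is finite, the proof is complete. ∎

**Remark.** The weight $A$ may be very rough, and no regularity of the forward Newton step is claimed. The reversed step is tractable because its principal part is the $q$–Laplacian itself.

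## 3 Lower bounds for damped Newton methods

Let $e_k=\|\nabla(u^k-u_V^*)\|_q$. The triangle inequality gives $M_\ell(u^k)\le\Lambda+2\ell^{\sigma-2/q}e_k$. Repeated use of (2.5) then shows, for $j\le k$ and $h\le\eta\ell$, that

$$\ell^\sigma E(u^j,\ell)\ge3\Lambda^{k+1}\quad\Longrightarrow\quad e_k\ge\ell^{\,2/q-\sigma}. \tag{3.1}$$

Lower bounds for $e_k$ carry over to the affine conjugate quantities of [9]. With $\epsilon_k=\|d^k\|_{A}^2$ and $A=W''(\nabla u^k)$, we have

$$f(u^k)-f(u_V^*)\ge c\,e_k^q,\qquad\epsilon_k\ge c\,e_k^q . \tag{3.2}$$

The first inequality is the uniform convexity of $W$. For the second, put $y=u^k-u_V^*$. The integral $\int(W'(\nabla u^k)-W'(\nabla u_V^*))\cdot\nabla y$ dominates both $c\|y\|_A^2$ and $ce_k^q$. By (2.4) it is at most $\epsilon_k^{1/2}\|y\|_A$.

### 3.1 The iteration in function space

**Theorem 3.1** *Let $q>2$, and let $(u^k)$ be a Newton sequence in $X$. Assume that, for some $\mu<\lambda_q$ and $c_0>0$, one iterate satisfies*

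$$|u^j(r\mathbf e)|\ge c_0r^\mu\qquad\text{for all small }r. \tag{3.3}$$

*Then there are $c,\Theta>0$, with $\Theta$ depending only on $\Omega,g,q,\mu,\bar t$, such that*

$$\|\nabla(u^k-u^*)\|_q\ge c\,\Theta^k\qquad\text{for all }k\ge j. \tag{3.4}$$

*For each of the following initial guesses, the method either breaks down or satisfies (3.3) and (3.4):*

*a) $u^0=0$;*

*b) $u^0=s\phi$ with arbitrary $\phi\in C_c^\infty(\Omega)$, for all real $s$ outside a discrete set depending on $\phi$;*

*c) $u^0=u_p$ with $2\le p<q$.*

**Proof.** Choose $\sigma$ so close to $1-\lambda_q$ that $\gamma:=1-\mu-\sigma>0$. Morrey's inequality gives $|u^j(r\mathbf e)|\le CrE(u^j,r)$. Hence $\ell^\sigma E(u^j,\ell)\ge c_1\ell^{-\gamma}$ for all $\ell\le1$, with some $c_1\in(0,1]$. Now (3.1) with $\ell^\gamma=c_1/(3\Lambda^{k+1})$ yields (3.4), with $\Theta=\Lambda^{-(2/q-\sigma)/\gamma}$.

In case a) we have $A=I$ and $u^1=t_0u_2$. Hopf's lemma and the maximum principle give

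$$u_2\ge c\,U_2\quad\text{in }K_1 . \tag{3.5}$$

So (3.3) holds with $j=1$ and $\mu=\lambda_2<\lambda_q$.

In case b), the correction $d^0$ solves $-\Delta d^0=g$ near the corner. Thus $d^0=\kappa(s)U_2+o(r^{\lambda_2})$, see [13]. The difference $\kappa(s)-\kappa(0)$ is a multiple of the first Fourier coefficient of the harmonic function $d^0-u_2$ on a small fixed arc. The coefficients of (2.4) depend real analytically on $s$ in $L^\infty$. Hence so do $d^0\in H_0^1$ and $\kappa(s)$. Since $\kappa(0)>0$ by (3.5), the zeros of $\kappa$ are isolated. For all other $s$, (3.3) holds with $j=1$ and $\mu=\lambda_2$.

In case c), Lemma 2.1 II gives (3.3) with $j=0$ and any $\mu\in(\lambda_p,\lambda_q)$. ∎

The initial guesses in b) are dense in $X$. So there is *no* neighborhood of $u^*$ in $X$ from which Newton's method converges superlinearly. By (3.2), the mean of the information gains $I_k=\frac12\log(\epsilon_k/\epsilon_{k+1})$ stays bounded above.

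**Remark.** Breakdown does occur. If $q(1-\lambda_2)\ge2$, then (3.5) shows that $u_2\notin X$. On an L-shaped domain this is the case for $q\ge6$.

### 3.2 The iteration on a fixed mesh

In finite dimensions there is no breakdown, and Newton's method is locally quadratically convergent. The next theorem shows that this comes too late to reach discretization accuracy in $O(\log\log(1/h))$ steps.

**Theorem 3.2** *Let $q>2$ and $0\le b<\lambda_q-\lambda_2$, and consider a shape regular family of meshes. There are $c,h_0,\beta_1>0$ such that, for $h\le h_0$, every Newton sequence in $V_h$ with $u^0=0$ and $t_0\ge h^b$ satisfies*

$$f(u^k)-f(u_{V_h}^*)\ge h^{\beta_1}\qquad\text{for }1\le k\le c\log(1/h), \tag{3.6}$$

*whereas $f(u^*_{V_h})-f(u^*)=o(h^{\beta_1})$.*

*For suitable $b$ and small $h$, the condition on $t_0$ holds for the undamped method and, on quasi-uniform meshes, for Armijo backtracking from $t=1$.*

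**Proof.** Choose $\sigma$ close to $1-\lambda_q$ and $\kappa<1$ close to $1$, such that $\gamma=1-\lambda_2-\sigma$ satisfies $\kappa\gamma>b$. Put $\ell=h^\kappa$, so that $h\le\eta\ell$ for small $h$.

The first correction $d^0$ is the Galerkin approximation of $u_2$. For every $\mu<\lambda_2$ we have $u_2\in H^{1+\mu}$ [13], and hence $\|\nabla(u_2-d^0)\|_2\le Ch^\mu$. By (3.5) and Friedrichs' inequality, $\|\nabla u_2\|_{L^2(K_\ell)}\ge c\ell^{\lambda_2}$. Taking $\mu>\kappa\lambda_2$, we get the same lower bound for $d^0$. Therefore

$$\ell^\sigma E(u^1,\ell)\ge c\,t_0\,\ell^{\sigma-1}\|\nabla d^0\|_{L^2(K_\ell)}\ge c\,h^{b-\kappa\gamma}.$$

This exceeds $3\Lambda^{k+1}$ for $k\le c\log(1/h)$. For these $k$, (3.1) and (3.2) give $f(u^k)-f(u^*_{V_h})\ge ch^{\kappa(2-q\sigma)}$. So (3.6) holds for any $\beta_1$ with

$$\kappa(2-q\sigma)<\beta_1<\beta:=2-q(1-\lambda_q).$$

With the nodal interpolant $I_h$, the discretization error is at most

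$$C\int\big(\langle\nabla u^*\rangle+\langle\nabla I_hu^*\rangle\big)^{q-2}|\nabla(u^*-I_hu^*)|^2 .$$

We apply Lemma 2.1 III with $\lambda$ close to $\lambda_q$. Since $I_h$ is locally stable in $W^{1,q}$, the triangles within distance $h$ of a vertex contribute $O(h^{2-q(1-\lambda)})$. The others contribute at most $Ch^2\int_h^\infty r^{q(\lambda-1)-1}dr$, which is of the same order. This is $o(h^{\beta_1})$.

It remains to check the Armijo rule. We have

$$f(td^0)-f(0)\le-t\|\nabla d^0\|_2^2+C\big(t^2\|\nabla d^0\|_2^2+t^q\|\nabla d^0\|_q^q\big).$$

Compare $\nabla d^0$ with the elementwise means of $\nabla u_2\in H^\mu\subset L^{2/(1-\mu)}$. On quasi-uniform meshes, inverse estimates then give $\|\nabla d^0\|_q^q\le C(1+h^{2-q(1-\mu)})$. Thus backtracking stops at

$$t_0\ge c\min\big\{1,\;h^{(q(1-\mu)-2)/(q-1)}\big\}.$$

The number $x=q(1-\lambda_2)$ is less than $q$. By (2.2), therefore,

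$$\frac{x-2}{q-1}<\frac{x-1}{q}<\lambda_q-\lambda_2 .$$

So an admissible $b$ exists when $\mu$ is close to $\lambda_2$. ∎

**Computational complexity.** On a quasi-uniform mesh with $N$ nodes, these iterations cost at least $cN\log N$ operations. This is so even if each linear system is solved exactly in $O(N)$ operations.

## 4 A quadratically convergent Newton method

We return to $V=X$. Near the corner $W$ is almost homogeneous. By (2.1), the function $v=u+(q-1)d$ then almost solves $\operatorname{div}(A\nabla v)=0$. The ordinary update $u+d=\theta u+(1-\theta)v$ is an *arithmetic* mean, which keeps the stronger of two singularities. A *geometric* mean averages their exponents instead.

Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. With the unchanged correction $d$ from (2.4), we define the *power update*

$$u^+=u\Big(1+m\frac du\Big)^{1/m},\qquad m(x)=1+(q-2)\chi(x). \tag{4.1}$$

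Where $m=1$, this means $u^+=u+d$. Formula (4.1) is Newton's method for the unknown $u^m$.

### 4.1 Local convergence

Let $D=K_1\setminus\overline{K_{1/4}}$, $D_j=2^{-j}D$ for $j\ge1$, and $D_0=\Omega\setminus\overline{K_{1/8}}$. Consider the functions in $C^{1,\alpha}_{\rm loc}(\overline\Omega\setminus\{0\})$ which vanish on $\partial\Omega$ and are positive at all $x_j$. On this set we use the metric

$$\operatorname{dist}(u,w)=\max\Big\{\|u-w\|_{C^{1,\alpha}(\overline{D_0})},\ \sup_{j\ge1}\|P_ju-P_jw\|_{C^{1,\alpha}(\overline D)}\Big\}.$$

It does not depend on $q$. Note that $|x|^{\pm\delta}u^*$ has distance $O(\delta)$ from $u^*$. We take $\alpha$ as in Lemma 2.1, and so small that $1+\alpha<\pi/\omega'$ for every convex angle $\omega'$ of $\Omega$.

**Theorem 4.1** *For every $\bar q>2$ there are $\delta_0,C_*>0$ with the following property. Let $2\le q\le\bar q$ and $\operatorname{dist}(u,u_q)\le\delta\le\delta_0$. Then $u\in X$, the update (4.1) is well defined, and*

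$$\|\nabla(u-u_q)\|_q\le C_*\delta,\qquad\operatorname{dist}(u^+,u_q)\le C_*\delta^2 . \tag{4.2}$$

**Proof.** All constants are independent of $q$, $j$ and $\delta$. We decrease $\delta_0$ finitely many times. For a field $F$ we write $|F|_j=\|F(2^{-j}\cdot)\|_{C^\alpha(\overline D)}$.

*Step 1: preliminaries.* Let $y,z\in C^{1,\alpha}$ on an annular sector vanish on its sides and be bounded below by $c\operatorname{dist}(\cdot,\partial K)$. Near a side, divide both by the angular distance to it. This shows that $\rho=z/y$ lies in $C^\alpha$ and depends smoothly on $(y,z)$. For smooth $\Phi(x,\rho)$,

$$\nabla(y\Phi)=(\Phi-\rho\Phi_\rho)\nabla y+\Phi_\rho\nabla z+y\nabla_x\Phi . \tag{4.3}$$

So $(y,z)\mapsto y\Phi(x,z/y)$ is a smooth map into $C^{1,\alpha}$. Its derivatives are bounded in terms of $c$ and the norms of $y,z$. By Lemma 2.1, this applies uniformly to $P_ju,P_ju^*$ on $D$, and to $u,u^*$ on $K_1\setminus K_{1/8}$.

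Define the *amplitudes* $a_j=u(x_j)/u^*(x_j)$. Since $a_{j+1}/a_j=P_ju(\mathbf e/4)/P_ju^*(\mathbf e/4)$, we have

$$|a_1-1|+\Big|\frac{a_{j+1}}{a_j}-1\Big|\le C\delta,\qquad a_j^{\pm1}\le2^{C\delta j},\qquad|a_j^{\pm1}-1|\le C\delta j\,2^{C\delta j}. \tag{4.4}$$

On $D_j$, therefore, $|\nabla(u-u^*)|\le C\delta j2^{C\delta j}s_j$. Since $4^{-j}s_j^q\le C2^{-j}$ by (2.3), the first inequality in (4.2) follows.

For large $j$, the gradients of $P_ju$ and $P_ju^*$ stay away from zero. For bounded $j$, both $a_j$ and $s_j$ are comparable to one. Hence, for all $j$,

$$\langle\nabla u^*\rangle\simeq s_j,\qquad\langle\nabla u\rangle\simeq a_js_j\qquad\text{on }D_j .$$

Moreover, $(a_js_j)^{2-q}A(2^{-j}\cdot)$ is uniformly elliptic and bounded in $C^\alpha(\overline D)$.

*Step 2: the ideal correction.* Put

$$\rho=u^*/u,\qquad\tilde v=u\rho^m,\qquad\tilde d=(\tilde v-u)/m,\qquad v=u+md,$$

with $\tilde v=u^*$ where $m=1$. Then

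$$u^+=u\,(v/u)^{1/m},\qquad u^*=u\,(\tilde v/u)^{1/m}. \tag{4.5}$$

We have $\tilde v(x_j)=a_j^{2-q}u^*(x_j)$, and Step 1 gives

$$P_j\tilde v=P_ju^*-(q-2)(P_ju-P_ju^*)+O(\delta^2)\quad\text{in }C^{1,\alpha}(\overline D). \tag{4.6}$$

In particular $\tilde d\in X$. We claim that the residual $R=W'(\nabla u)+A\nabla\tilde d-W'(\nabla u^*)$ satisfies

$$\|R\|_{C^\alpha(\overline{D_0})}\le C\delta^2,\qquad|R|_j\le C\delta^2s_j^{q-1}\quad(j\ge1), \tag{4.7}$$

although the amplitudes may be unbounded.

On $D_0$, Step 1 gives $\tilde d=u^*-u+O(\delta^2)$ in $C^{1,\alpha}$, and Taylor's formula proves the claim.

On $D_j$ we have $m=q-1$. Put $\xi=\nabla u^*$, $\zeta=\rho\nabla u$ and $W_\rho(\zeta)=(\rho^2+|\zeta|^2)^{q/2}/q$. The amplitude cancels in $\zeta$, so $|\zeta-\xi|_j\le C\delta s_j$. Furthermore,

$$\nabla\tilde v=\rho^{q-2}\big(\zeta+m(\xi-\zeta)\big),\qquad\rho^{q-2}A=W_\rho''(\zeta).$$

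By (2.1), $R=\frac1mA\nabla\tilde v+Q(\nabla u)-W'(\xi)$. This can be written as $R=R_1+R_2$ with

$$\begin{aligned}R_1&=W_\rho'(\zeta)+W_\rho''(\zeta)(\xi-\zeta)-W_\rho'(\xi),\\ R_2&=W_\rho'(\xi)-W_1'(\xi)+\theta\,(\rho^{3-q}-\rho^2)\,(\rho^2+|\zeta|^2)^{(q-4)/2}\zeta .\end{aligned}$$

All points $(\rho',\zeta')$ with $\rho'$ between $1$ and $\rho$ and $\zeta'$ between $\xi$ and $\zeta$ satisfy $\rho'+|\zeta'|\simeq s_j$. Taylor's formula with integral remainder gives $|R_1|_j\le C\delta^2s_j^{q-1}$.

As a function of $(\rho,\zeta)$, the term $R_2$ vanishes for $\rho=1$. Its $\rho$–derivative at $(1,\xi)$ is

$$\big((q-2)+\theta(1-q)\big)\langle\xi\rangle^{q-4}\xi=0 .$$

Its second and third derivatives in the variables $(\rho,\zeta/s_j,\xi/s_j)$ are $O(2^{C\delta j}s_j^{q-3})$. With (4.4) and (2.3), we find

$$|R_2|_j\le C\delta^2j^22^{C\delta j}s_j^{q-3}\le C\delta^2s_j^{q-1}.$$

This proves (4.7).

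*Step 3: away from the reentrant corner.* By (2.4), $\operatorname{div}(A\nabla(d-\tilde d))=-\operatorname{div}R$. Put $N_j=4^{-j}a_j^{2-q}s_j^q$. By (2.3) and (4.4),

$$N_i\le C\,2^{-(i-j)/2}N_j\qquad(i\ge j). \tag{4.8}$$

Hence $\|d-\tilde d\|_A^2\le\int A^{-1}R\cdot R\le C\delta^4$. Schauder's estimate for equations in divergence form gives

$$\|v-\tilde v\|_{C^{1,\alpha}(\overline{\Omega\setminus K_r})}\le C(r)\,\delta^2 . \tag{4.9}$$

This includes the convex vertices. At such a vertex $\nabla u=0$ and so $A=I$. Harmonic functions vanishing on the sides decay there like $r^{\pi/\omega'}$. Freezing the coefficients as in [11] therefore gives $\int_{\Omega\cap B_r}|\nabla(d-\tilde d)|^2\le C\delta^4r^{2+2\alpha}$ on balls around the vertex. The scaled estimates on annuli then yield the Hölder bound.

*Step 4: decay at the reentrant corner.* In $K_{1/2}$, with $T=G_0-Q(\nabla u)$,

$$\operatorname{div}(A\nabla v)=m\operatorname{div}T,\qquad\operatorname{div}(A\nabla\tilde v)=m\operatorname{div}(T+R),\qquad|T|_j\le C2^{-\nu j}s_j^{q-1}. \tag{4.10}$$

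The last bound follows from $|T|_j\le C(1+(a_js_j)^{q-3})$. We introduce the normalized energies

$$\|w\|_j^2=\int_{K_{2^{-j}}}A\nabla w\cdot\nabla w\ \Big/\int_{K_{2^{-j}}}A\nabla\tilde v\cdot\nabla\tilde v .$$

By (4.6) and (4.8), the denominator is comparable to $N_j$.

A function of finite energy which vanishes on the sides can be cut off near the origin with arbitrarily small energy error. This follows from Friedrichs' inequality on dyadic annuli. Such functions are therefore admissible in the tests below.

**Claim.** There are integers $n,J_1$ with the following property. Let $j\ge J_1$. Let $w$ have finite energy, vanish on the sides, and solve $\operatorname{div}(A\nabla w)=\operatorname{div}F$ in $K_{2^{-j}}$. Assume $|F|\le\varkappa s_i^{q-1}$ on $D_i$ for all $i\ge j$. Then

$$\min_{b\in\mathbb R}\|w-b\tilde v\|_{j+n}\le\tfrac14\|w\|_j+C\varkappa . \tag{4.11}$$

We first treat the limit operator. Let $U=U_q$ and $A_U=W_0''(\nabla U)$. Then $\operatorname{div}(A_U\nabla U)=0$, because $A_U\nabla U=(q-1)S(\nabla U)$. Let $w$ solve $\operatorname{div}(A_U\nabla w)=0$ in $K_1$ and vanish on the sides, with $A_U$–energy at most $C$. Local estimates give $|w|\le CU$ on the arc $|x|=1/2$. Testing with $(\pm w-CU)_+$ extends this bound to $K_{1/2}$.

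Now suppose $b_-\le w/U\le b_+$ in $K_r$. One of the nonnegative solutions $w-b_-U$ and $b_+U-w$ is at least $\frac12(b_+-b_-)U$ at $r\mathbf e/2$. By Harnack's inequality, Hopf's lemma and homogeneity, it is at least $c(b_+-b_-)U$ on the arc $|x|=r/2$. By the same test as before, this holds throughout $K_{r/2}$. So the oscillation of $w/U$ decays geometrically. There are $\gamma>0$ and $|b|\le C$ with

$$|w(x)-bU(x)|\le C|x|^{\lambda_q+\gamma}\quad\text{in }K_{1/2}. \tag{4.12}$$

To prove the Claim, subtract from $w$ the solution with the same $F$ and zero values on $\partial K_{2^{-j}}$. By (4.8), that solution has $\|\cdot\|_j\le C\varkappa$. Since $\|\cdot\|_{j+n}\le C(n)\|\cdot\|_j$, we may assume $F=0$ and $\|w\|_j=1$.

Fix $\tau=2^{-n}\le1/4$. Suppose that the minimum in (4.11) exceeds $1/4$ along a sequence with $j\to\infty$, $\delta\to0$ and convergent $q$. On compact subsets of $\overline{K_1}\setminus\{0\}$ we then have

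$$(a_js_j)^{2-q}A(2^{-j}\cdot)\to A_U\ \text{ in }C^\alpha,\qquad P_j\tilde v\to U\ \text{ in }C^{1,\alpha}.$$

A subsequence of $w(2^{-j}\cdot)/\tilde v(x_j)$ converges, locally uniformly for $0<|x|<1$, to a solution of the limit equation with bounded energy. Take its constant $b$ from (4.12).

By (4.7) and (4.10), the function $w-b\tilde v$ solves an equation with $\varkappa\le C(\delta^2+2^{-\nu j})\to0$. Caccioppoli's inequality bounds its rescaled energy on $K_\tau$, up to $o(1)$, by its values on $K_{2\tau}\setminus K_\tau$. By (4.12), the upper limit of this energy is at most $C\tau^{\beta+2\gamma}$, where $\beta=2-q(1-\lambda_q)$. The lower limit of the energy of $P_j\tilde v$ on $K_\tau$ is at least $c\tau^\beta$. Hence

$$\limsup\|w-b\tilde v\|_{j+n}\le C\tau^\gamma ,$$

with $C$ independent of $n$. For large $n$ this is a contradiction, and the Claim is proved.

*Step 5: iteration over the scales.* Let $j_l=J+ln$, with $J\ge J_1$ to be chosen. Let $Y_l=\min_b\|v-b\tilde v\|_{j_l}$, attained at $b_l$. By (4.10), the function $v-b_l\tilde v$ solves the equation of the Claim with

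$$F=m\big((1-b_l)T-b_lR\big).$$

Also $|b_{l+1}-b_l|\le\|v-b_l\tilde v\|_{j_{l+1}}$, by orthogonal projection. So, with $C_1\ge1$ independent of $J$,

$$|b_{l+1}-b_l|\le C_1Y_l,\qquad Y_{l+1}\le\tfrac14Y_l+C_1\big(\delta^2|b_l|+2^{-\nu j_l}|1-b_l|\big). \tag{4.13}$$

Fix $J$ such that $2C_1^2(l+1)2^{\nu(l+1)/2}2^{-\nu(J+l)}\le1/8$ for all $l\ge0$. Step 3 gives $Y_0\le C_2\delta^2$ and $|b_0-1|\le C_2\delta^2$. Put $L=\max\{8C_1,2C_2\}$. We show by induction that

$$b_l>0,\qquad Y_l\le L\delta^2b_l . \tag{4.14}$$

This is true for $l=0$. If it holds up to $l$, then $|b_{i+1}/b_i-1|\le C_1L\delta^2$ for $i\le l$. For small $\delta_0$ it follows that $b_{l+1}\ge b_l/2$ and

$$|1-b_l|\le2C_1L\delta^2(l+1)2^{\nu(l+1)/2}\,b_l .$$

Now (4.13) gives $Y_{l+1}\le(\frac14+\frac18+\frac18)L\delta^2b_l\le L\delta^2b_{l+1}$. This proves (4.14). It also shows that $|F|_i\le C\delta^2b_ls_i^{q-1}$ for $i\ge j_l$.

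For $j_l<j\le j_{l+1}$, Schauder's estimate on $D_{j-1}\cup D_j\cup D_{j+1}$ yields

$$\|(v-b_l\tilde v)(2^{-j}\cdot)\|_{C^{1,\alpha}(\overline D)}\le C\delta^2\,b_l\,\tilde v(x_j).$$

For $j\le J$ we use (4.9). Thus $v>0$ in $K_1$, so that $u^+$ is well defined, and

$$\|P_jv-P_j\tilde v\|_{C^{1,\alpha}(\overline D)}\le C\delta^2\qquad\text{for all }j\ge1. \tag{4.15}$$

Finally, (4.5) gives

$$P_ju^+=(P_ju)^\theta(P_jv)^{1-\theta},\qquad P_ju^*=(P_ju)^\theta(P_j\tilde v)^{1-\theta}.$$

No amplitude appears here. By Step 1 and (4.15), the two profiles differ by $O(\delta^2)$. On $D_0$, the same follows from (4.5) and (4.9). ∎

### 4.2 Continuation and comparison with the ordinary method

**Continuation in the exponent.** The initial guess required by Theorem 4.1 can be produced by the method itself. Given $q>2$ and an integer $n$, put $q_k=2+(q-2)\min\{k/n,1\}$. Start from the Poisson solution $u^0=u_2$. Compute $u^k$ from $u^{k-1}$ by one step (2.4), (4.1) with the exponent $q_k$.

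**Theorem 4.2** *For every $q>2$ there are $n_0$ and $C$, depending on $\Omega,g,q,\chi$, such that for $n\ge n_0$ this iteration is well defined and*

$$\|\nabla(u^{n+k}-u_q)\|_q\le C\,2^{-2^k}\qquad\text{for all }k\ge0 .$$

*If $q$ is sufficiently close to $2$, then $n_0=1$.*

**Proof.** The map $p\mapsto u_p$ is continuous on $[2,q]$ in our metric. For $D_0$ and finitely many $j$, this is Lemma 2.1 I. For large $j$, it follows from Lemma 2.1 II and the continuity of $U_p$.

Let $\delta_1=\min\{\delta_0,1/(2C_*)\}$. Take $n$ so large that $\operatorname{dist}(u_{q_{k-1}},u_{q_k})\le\delta_1/2$ for all $k$. If $\operatorname{dist}(u^{k-1},u_{q_{k-1}})\le\delta_1/2$, then Theorem 4.1 gives

$$\operatorname{dist}(u^k,u_{q_k})\le C_*\delta_1^2\le\delta_1/2 .$$

By induction this holds for all $k$. From $k=n$ on, the exponent is fixed, and (4.2) yields $C_*\operatorname{dist}(u^{n+k},u_q)\le2^{-2^k}$. The last assertion follows because $\delta_1$ can be chosen uniformly for $q\le3$. ∎

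Accuracy $\varepsilon$ in $W^{1,q}$ thus costs $\log_2\log(1/\varepsilon)+O(1)$ linear problems. With the ordinary update, Theorem 3.1 c) shows that even the exact solution for a smaller exponent is not a good enough start.

**The ordinary Newton method.** The estimates above also show that the order in Theorem 3.1 cannot be improved.

**Theorem 4.3** *Let $2<q<3$, and let $p<q$ be sufficiently close to $q$. Then the undamped Newton iterates from $u^0=u_p$ remain in $X$. There are $0<\Theta\le\overline\Theta<1$ such that*

$$c\,\Theta^k\le\|\nabla(u^k-u^*)\|_q\le C\,\overline\Theta^{\,k}.$$

*If $q$ is sufficiently close to $2$, the same holds for $u^0=0$.*

**Proof.** Let $\mathcal B=\{u:\operatorname{dist}(u,u^*)\le\delta\}$ with $\delta$ small. Let $u\in\mathcal B$ and $\hat u=u+d$. On $D_0$ we have $\hat u-u^*=O(\delta^2)$. By (4.6) and (4.15),

$$\|P_jv-P_ju^*\|_{C^{1,\alpha}(\overline D)}\le(q-2)\delta+C\delta^2\le\delta .$$

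Since $P_j\hat u$ is a convex combination of $P_ju$ and $P_jv$, we obtain $\hat u\in\mathcal B$.

Let $\|\cdot\|_*$ be the local energy norm at $u^*$. Put $y=u-u^*$, $\hat y=\hat u-u^*$ and $\mathcal E_j=4^{-j}s_j^q$. By (2.3), $\mathcal E_i\le C2^{j-i}\mathcal E_j$ for $i\ge j$. Let $l$ be the first index with $|a_l-1|\ge\sqrt\delta$, and let $\Sigma=K_{2^{-l}}$. If there is no such index, put $\Sigma=\emptyset$ and $\mathcal E_l=0$.

By (4.4) the amplitudes vary slowly. With $i=\lfloor c/\sqrt\delta\rfloor$ we therefore have $l>i$ and $|a_{l-i}-1|\ge\sqrt\delta/2$. Integration over $D_{l-i}$ gives $\|y\|_*^2\ge c\,\delta\,2^i\mathcal E_l$. Hence

$$\mathcal E_l\le C\delta\|y\|_*^2 .$$

The new error solves $\operatorname{div}(A\nabla\hat y)=\operatorname{div}Z$, where $Z=W'(\nabla u^*)-W'(\nabla u)+A\nabla y$. Outside $\Sigma$, Taylor's formula gives $|Z|\le C\sqrt\delta\,\langle\nabla u^*\rangle^{q-2}|\nabla y|$. Inside, summation over the annuli gives $\int_\Sigma A^{-1}Z\cdot Z\le C\mathcal E_l$. So $\|\hat y\|_A^2\le C\delta\|y\|_*^2$.

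The weights of the two norms are comparable outside $\Sigma$ and on $D_l$. Since $\hat u\in\mathcal B$, the $*$–energy of $\hat u$ on $\Sigma$ is at most $C$ times that on $D_l$. It is thus at most $C(\mathcal E_l+\|\hat y\|_A^2)$. Altogether,

$$\|\hat y\|_*\le C\sqrt\delta\,\|y\|_*\le\tfrac12\|y\|_* .$$

The iterates therefore converge linearly in $H_0^1$. By (2.3) and (4.4), $\mathcal B$ is bounded in $W^{1,3q/2}$, and interpolation gives the upper bound in $W^{1,q}$. Finally $u_p\in\mathcal B$ for $p$ close to $q$, and Theorem 3.1 gives the lower bound.

For $q\le5/2$ the radius $\delta$ can be chosen independently of $q$. So if $q$ is close to $2$, the first iterate $u_2$ from $u^0=0$ lies in $\mathcal B$. ∎

## Conclusion

For the model problem with $q>2$ and smooth nonnegative load, a single reentrant corner destroys the quadratic convergence of Newton's method in the energy space, and damping cannot restore it. On a fixed quasi-uniform mesh, the undamped and Armijo iterations from zero need logarithmically many steps. In function space, a pointwise change of the update together with continuation in $q$ restores quadratic convergence.

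The lower bounds concern exact linear solves in a fixed space. They do not cover truncated inner iterations, changing meshes, or $q<2$. In particular, they do not conflict with the linear convergence mode of the adaptive method in [9]. A version of Theorem 4.1 that is uniform over finite element spaces has not been proved here.
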